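# The worst-case cost of adapting to the noise covariance when estimating many linear functionals over symmetric convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one linear functional on a convex parameter space, the modulus of continuity gives the order of the minimax probabilistic error, and a rate optimal estimator needs only an upper bound on the noise covariance. We determine how much of this survives for a vector of $p\le\infty$ linear functionals, with Euclidean error, over a compact symmetric convex space. Suppose that the covariance of the Gaussian noise is one of $k\le\infty$ given matrices, each at most the identity. Then a single estimator attains the white noise minimax error up to a factor of order $\sqrt{\log(2+\min\{p,\log k\})}$. We construct spaces on which this factor is necessary, even when the errors are independent and their variances are known to within one percent. Hence no error bound that uses only an upper bound on the covariance describes the white noise minimax error up to a universal constant. We also give a fixed inverse problem whose minimax rate deteriorates by $\sqrt{\log n}$ under this uncertainty, which is the largest loss possible over such spaces.

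## 1. Introduction

The estimation of a linear functional from Gaussian data is among the best understood problems in nonparametric statistics. Over a convex parameter space its difficulty is given, up to a constant, by a modulus of continuity, and affine estimators are nearly optimal [5, 6]. Cai and Low [3] developed the corresponding adaptation theory under probabilistic error. They showed that adaptation over $k$ convex spaces with pairwise nonempty intersections is free for fixed $k$, and that its worst-case cost grows like $\sqrt{\log k}$. Related results for unions of convex sets appear in [2, 12].

These Gaussian procedures use the noise only through upper bounds on the variances of linear statistics. Their guarantees therefore remain valid if the covariance is smaller than supposed. For one functional on a convex space, white noise is least favorable up to a constant.

It is natural to ask for the same theory when several functionals, or a whole linear image of the signal, are to be estimated. This is the general linear inverse problem. One would like a modulus that gives the minimax error up to a constant, and a rate optimal estimator that does not depend on the exact covariance. Both are available in important special cases, which are recalled in Section 3.1.

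We show that such an estimator does not exist in general, and we find the exact order of the worst-case loss. All results concern compact convex spaces that are symmetric about the origin, with error measured in Euclidean norm.

- For any number of functionals, adaptation over $k$ covariances bounded by the identity costs at most a factor of order $\sqrt{\log\log k}$ as $k$ grows. In particular it is free for fixed $k$ (Theorem 2).
- For $p$ functionals and any number of such covariances, the cost is at most of order $\sqrt{\log p}$. On a fixed space it is at most of order $\sqrt{\log n}$ (Theorem 1).
- All three bounds are attained, with independent errors whose variances lie in any prescribed interval $[1-\eta,1]$ (Theorems 3 and 4).

Theorem 1 is a short argument that supplies the benchmark. The main contributions are Theorem 2 and the lower bounds. The latter show that a linear problem on a convex space can become harder, by an unbounded factor, when the noise is allowed to be slightly *smaller*. In our examples the optimal estimator selects coordinates by quadratic tests, and it cannot be replaced by a procedure that tolerates small errors in the variances.

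Section 2 treats the minimax problem and a vector version of the modulus. Section 3 treats adaptation. The examples are in Section 4 and the proofs are in Section 5.

## 2. Minimax theory

We observe
$$Y(i)=f(i)+n^{-1/2}z_i,\qquad i=1,2,\dots, \tag{1}$$
where $(z_i)$ is a centered Gaussian sequence with covariance $\Sigma\preceq I$. A sequence with $\Sigma=I$ is called white.

The following assumptions are in force throughout.

- The space $\mathcal F\subset\ell_2$ is compact and convex, with $\mathcal F=-\mathcal F$. Its radius is $D=\sup_{f\in\mathcal F}\|f\|$.
- The map $T$ is linear on the span of $\mathcal F$ and continuous on $\mathcal F$. It takes values in $\mathbb R^p$, or in $\ell_2$, in which case we put $p=\infty$.
- The tolerance level $\alpha$ lies in $(0,1/2)$.

The symbol $\|\cdot\|$ denotes the Euclidean norm, and estimators may be randomized. We write $c,C$ for positive absolute constants and $c_\alpha,C_\alpha$ for constants that depend only on $\alpha$.

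For a collection $\mathcal C$ of covariances, let $r_n(\mathcal C,\alpha)$ be the infimum of those $\rho$ for which some estimator satisfies
$$\sup_{\Sigma\in\mathcal C}\ \sup_{f\in\mathcal F}P_{f,\Sigma}\big(\|\hat T-Tf\|>\rho\big)\le\alpha. \tag{2}$$
The white noise benchmark is $r_n(\alpha)=r_n(\{I\},\alpha)$. When $p=1$ it has the order of $\omega(n^{-1/2})$, where
$$\omega(\delta)=\sup\{\|Tg\|: g\in\mathcal F-\mathcal F,\ \|g\|\le\delta\}.$$
See [3, 5].

For large $p$, a single perturbation $g$ cannot reflect the accumulation of errors in many directions, so we use a random perturbation. Call a random sequence $\xi$ *$\delta$-sub-Gaussian* if $Ee^{\langle t,\xi\rangle}\le e^{\delta^2\|t\|^2/2}$ for every finitely supported $t$. Put
$$\Omega(\delta)=\sup\big\{(E\|T\xi\|^2)^{1/2}:\ \xi\in\mathcal F-\mathcal F\text{ a.s.},\ \xi\text{ is $\delta$-sub-Gaussian}\big\}. \tag{3}$$
The choice $\xi=\pm g$ with a random sign shows that $\omega\le\Omega$.

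**Theorem 1.** *For every collection $\mathcal C$ of covariances $\Sigma\preceq I$,*
$$r_n(\mathcal C,\alpha)\le 3\alpha^{-1/2}\,\Omega(n^{-1/2}). \tag{4}$$
*The same bound holds if the law of the noise ranges over all 1-sub-Gaussian laws. Moreover*
$$\Omega(n^{-1/2})\le C_\alpha\sqrt{\log\big(2+\min\{p,nD^2\}\big)}\ r_n(\alpha). \tag{5}$$

For bounded $p$, the modulus $\Omega$ thus determines the minimax error up to a constant. Section 4 shows that the logarithm in (5) cannot be improved, either for $\Omega$ or for any other quantity that satisfies (4).

## 3. Adaptation

If $\Sigma\preceq I$ is known, the statistician can add independent noise with covariance $I-\Sigma$ and use a white noise procedure. Also $\mathcal F/\lambda\subset\mathcal F$ for $\lambda\ge1$, so multiplying the noise level by $\lambda$ multiplies the minimax error by at most $\lambda$. Therefore
$$\sqrt{1-\eta}\ r_n(\alpha)\le r_n(\{\Sigma\},\alpha)\le r_n(\alpha)\qquad\text{if }(1-\eta)I\preceq\Sigma\preceq I. \tag{6}$$
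For collections of such matrices with $\eta<1$ fixed, the ratio $r_n(\mathcal C,\alpha)/r_n(\alpha)$ measures the cost of not knowing $\Sigma$.

### 3.1. Earlier results

In the previously understood linear problems, near optimality is achieved by procedures that are insensitive to a reduction of the noise. Linear estimators are within a constant of minimax over quadratically convex orthosymmetric sets [7], and within a logarithmic factor over the ellitopes of Juditsky and Nemirovski [10]. The polyhedral estimates of [11] apply to general convex sets. Their risk bounds hold for sub-Gaussian noise and are known to be nearly optimal for particular families of sets and norms. A recent account is in [13]. When $T$ is the identity, local entropy gives the minimax rate over every bounded convex set [15], and this extends to sub-Gaussian noise [16].

Knowledge of the noise law is known to affect the rates for nonlinear functionals over sparse, nonconvex spaces [4]. We are not aware of an earlier example of this effect for a linear map on a symmetric convex space.

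### 3.2. Adaptation over finitely many covariances

For $p=\infty$, Theorem 1 leaves open whether even two covariances can be handled without a loss in the rate. The next result settles this.

**Theorem 2.** *If $\mathcal C$ consists of $k$ covariances $\Sigma_1,\dots,\Sigma_k\preceq I$, then*
$$r_n(\mathcal C,\alpha)\le C_\alpha\sqrt{\log(2+\log k)}\ r_n(\alpha). \tag{7}$$

The matrices need not be diagonal or commute, and the bound does not involve $p$, $D$ or $n$. Equivalently, the right side of (7) bounds the smallest radius of a fixed-size confidence ball for $Tf$ that is valid under all $k$ covariances.

**Remark.** The covariance need not be identifiable from the data, since a random signal can imitate a change of variance. Nor can one simply split the observation into independent halves by adding and subtracting noise, because that requires the covariance. The proof instead considers two explanations of the same data, with covariances $\Sigma_J$ and $\Sigma_{J'}$, and adds a second copy in which their roles are exchanged. Both explanations of the sum then have reference covariance $\Sigma_J+\Sigma_{J'}$. The estimators in Theorems 1 and 2 come from a minimax theorem and are not explicit.

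## 4. Examples

Fix $0<\eta\le1/4$, and let $\mathcal D_\eta$ be the set of diagonal covariances with all entries in $[1-\eta,1]$. The first example shows that Theorems 1 and 2 are sharp. The second combines copies of the first into one problem that does not depend on $n$.

### 4.1. A nearly black object on a tree

The target will be a sparse vector that marks a path in a tree. Each mark is too weak to be found from its own coordinate. However, each marked node raises the apparent variance in certain blocks of auxiliary coordinates, and the signs in these blocks encode the continuation of the path. A convex combination can erase this excess variance only by dividing its weight among different paths. Such division shrinks the target geometrically.

Let $m\ge1$ and $M=\lceil32/\eta^2\rceil\ge512$. For integers $h\ge0$ and $j\ge1$ with $h+j\le m$, put
$$N_{h,j}=16^jM^{m+h},$$
and call $h+j$ the *level* of the pair $(h,j)$. A sign array is a family $\varepsilon=(\varepsilon_{h,j})$ with $\varepsilon_{h,j}\in\{-1,1\}^{N_{h,j}}$. Let $v_h(\varepsilon)$ be the part of $\varepsilon$ of level at most $h$. These partial arrays are the nodes of depth $h$ of a rooted tree. The root is the empty array and the leaves are the full arrays.

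Put $b_h^2=M^{m+h-1}$ for $1\le h\le m$. The number $L_h=\sum_{j=1}^hN_{h-j,j}$ of signs of level $h$ satisfies
$$16b_h^2\le L_h\le17b_h^2,\qquad L_1+\dots+L_h\le18b_h^2. \tag{8}$$
In particular there are at most $e^{13b_h^2}$ nodes of depth $h$.

The signal has finitely many coordinates, of two kinds. Every node $v$ other than the root has one coordinate $f(v)$. Every node $v$ of depth $h<m$ has, for each $1\le j\le m-h$, its own block $B(v,j)$ of $N_{h,j}$ coordinates.

Write $\gamma=\sqrt{2/\pi}$. Take a sign array $\varepsilon$ and vectors $g_{h,j}\in\mathbb R^{N_{h,j}}$ such that $\varepsilon_{h,j}(i)g_{h,j}(i)\ge0$ for all $i$, and
$$\|g_{h,j}\|^2\le4N_{h,j},\qquad \big|N_{h,j}^{-1}\|g_{h,j}\|_1-\gamma\big|\le2^{-m}. \tag{9}$$
The corresponding *atom* equals $b_h$ at the node $v_h(\varepsilon)$ for $1\le h\le m$. It equals $\sqrt\eta\,g_{h,j}$ on each block $B(v_h(\varepsilon),j)$, and it is zero elsewhere. We say that the atom *passes through* the nodes $v_h(\varepsilon)$, and that the blocks $B(v_h(\varepsilon),j)$ are *active*.

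Let $\mathcal F_m$ be the convex hull of the atoms and their negatives. It is compact, and by (8) and (9) its radius is at most $M^m$. The target is
$$(Sf)(v)=f(v)/b_h\qquad\text{for nodes $v$ of depth }h\ge1.$$
For an atom, $Sf$ is the indicator of a path with $m$ nodes. Hence $\|Sf\|^2\le m$ and $\|Sf\|_1\le m$ on $\mathcal F_m$.

Suppose that $Y=f+\sigma Z$ with $Z$ white, and put $s=\max\{\sigma,\sqrt\sigma\}$. If $\sigma>2^m$, take $\hat S=0$. Otherwise define $\hat S$ as follows.

1. Select a node $v$ of depth $h\ge1$ if $|Y(v)|>16sb_h$, or if for some $1\le j\le m-h$
$$N_{h,j}^{-1}\|Y_{B(v,j)}\|^2-\sigma^2>16\,\eta s^24^{-j}. \tag{10}$$
2. Estimate $(Sf)(v)$ by $Y(v)/b_h$ at selected nodes and by zero at the others.
3. Project the resulting vector onto $S\mathcal F_m$.

The tests (10) resemble those of block thresholding [1, 9]. Here the energy in a block is used to select a coordinate outside that block.

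**Proposition 1.** *Let $\psi(\sigma)=\sigma^{1/4}$ for $\sigma\le1$ and $\psi(\sigma)=(1+\log\sigma)^3$ for $\sigma>1$. For all $m$, $\eta$ and $\sigma$,*
$$\sup_{f\in\mathcal F_m}E\|\hat S-Sf\|^2\le C\psi(\sigma).$$

At unit noise the mean squared error is thus bounded, however deep the tree. A small reduction of the noise removes the information on which (10) relies. For a sign array $\varepsilon$, let $\Sigma_\varepsilon\in\mathcal D_\eta$ have variance $1-\eta$ on the active blocks and variance $1$ elsewhere.

**Proposition 2.** *Let $n=1$. For every rule $\hat v(Y)$ there is an atom $f$, with sign array $\varepsilon$, such that*
$$P_{f,\Sigma_\varepsilon}\big(\hat v=v_1(\varepsilon)\big)<1/2.$$

If two atoms pass through different nodes of depth one, their targets are at distance $\sqrt{2m}$. After a reduction of the dimension of the target, the two propositions give the following result.

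**Theorem 3.** *Let $0<\eta\le1/4$, $q\ge\eta^{-60}$ and $n\ge1$. There are a finite-dimensional compact symmetric convex space $\mathcal F$, a linear map $T$ into $\mathbb R^p$, and a set $\mathcal C\subset\mathcal D_\eta$ of $k$ covariances, such that $\max\{p,\log k,nD^2\}\le q$ and*
$$r_n(\alpha)\le C\alpha^{-1/2},\qquad r_n(\mathcal C,\alpha)\ge c\sqrt{\frac{\log q}{\log(1/\eta)}}.$$

Theorems 1–3 together identify the worst case. For bounded $\min\{p,\log k\}$, the lower bound below follows from the choice $\mathcal C=\{I\}$.

**Corollary 1.** *Consider all problems that satisfy the assumptions of Section 2, have $r_n(\alpha)>0$, and involve at most $p$ functionals and at most $k$ covariances from $\mathcal D_\eta$. Over these problems,*
$$\sup\frac{r_n(\mathcal C,\alpha)}{r_n(\alpha)}\asymp\sqrt{\log\big(2+\min\{p,\log k\}\big)},$$
*with constants that depend only on $\alpha$ and $\eta$. The same order holds if all covariances $\Sigma\preceq I$ are allowed.*

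Theorem 3 also limits the white noise theory itself. Consider any proposed formula for the minimax error, whether based on a modulus, an entropy or a Gaussian width. If the formula remains a valid upper bound when the covariance is an unknown member of $\mathcal D_\eta$, then on some symmetric convex space it exceeds $r_n(\alpha)$ by a factor of order at least $\sqrt{\log p}$. This applies to every bound that is valid for all sub-Gaussian noise.

### 4.2. An inverse problem with two minimax rates

**Theorem 4.** *Let $0<\eta\le1/4$ and $0<\beta<1/16$. There are a compact symmetric convex set $\mathcal F\subset\ell_2$ and a diagonal map $T$ with positive entries, continuous on $\mathcal F$, such that for all $n\ge2$*
$$r_n(\alpha)\asymp n^{-\beta},\qquad r_n(\mathcal D_\eta,\alpha)\asymp n^{-\beta}\sqrt{\log n}.$$
*The constants depend only on $\alpha$, $\beta$ and $\eta$.*

Write $\theta=Tf$, and let $t_i$ be the diagonal entries of $T$. Theorem 4 then concerns the usual inverse problem $X_i=\theta_i+n^{-1/2}t_iz_i$, with $\ell_2$ error for the whole sequence $\theta$. By (6), the rate is $n^{-\beta}$ for every known member of $\mathcal D_\eta$. The extra factor is therefore a pure cost of adaptation, and it is incurred even at a fixed tolerance level.

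## 5. Proofs

In the proofs of Theorems 1 and 2 we take $n=1$, after multiplying $\mathcal F$ by $\sqrt n$ and dividing $T$ by $\sqrt n$. Let $R$ be the supremum, over priors on $\mathcal F$, of the Bayes mean squared error for estimating $Tf$ from $f+Z$ with $Z$ white.

Conditional expectations preserve membership in $\mathcal F$, commute with $T$, and preserve sub-Gaussian bounds. By Hölder's inequality, sub-Gaussian constants add under sums, whatever the dependence. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. If $Z$ is white and independent of $\xi$, then
$$I(\xi;\xi+Z)\le\tfrac12E\|\xi\|^2. \tag{11}$$

The first lemma is a vector form of a standard information inequality, used for example in [17].

**Lemma 1.** *If $\xi$ is $\delta$-sub-Gaussian, then $E\|E(\xi\mid W)\|^2\le2\delta^2I(\xi;W)$ for every random element $W$.*

*Proof.* The variational formula for relative entropy gives
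$$\langle t,E(\xi\mid W)\rangle-\delta^2\|t\|^2/2\le \mathrm{KL}(P_{\xi\mid W}\,\|\,P_\xi).$$
Take the supremum over finitely supported $t$, and then take expectations. ∎

**Lemma 2.** *$R\le C_\alpha r_1(\alpha)^2$.*

*Proof.* Draw $f$ from a prior and let $Y=f+Z$. Let $f'$ be a conditionally independent copy of $f$ given $Y$. The Bayes risk equals $\frac12E\|Tf-Tf'\|^2$.

Fix $\rho>r_1(\alpha)$ and an estimator $\hat T$ that satisfies (2) under white noise. For $l\ge1$, take independent white sequences $G_1,\dots,G_l$ with average $\bar G$. Given $f$, the sequences $Y_i=Y/\sqrt l+G_i-\bar G$ are independent white noise observations of $f/\sqrt l\in\mathcal F$.

Put $a=2(1/2-\alpha)^2$. By Hoeffding's inequality, with probability at least $1-e^{-al}$ more than half of the points $\sqrt l\,\hat T(Y_i)$ lie within $\sqrt l\rho$ of $Tf$. The same holds for $Tf'$, because $(f',Y)$ has the law of $(f,Y)$. Two majorities have a common member, so
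$$P\big(\|Tf-Tf'\|^2>4l\rho^2\big)\le2e^{-al}.$$
Summing over $l$ gives $E\|Tf-Tf'\|^2\le4\rho^2(1+2/a)$. ∎

**Lemma 3.** *Let $A\ge1$. If $\xi\in A\mathcal F$ almost surely and $\xi$ is $A$-sub-Gaussian, then*
$$E\|T\xi\|^2\le CA^2R\log\big(2+E\|\xi\|^2\big).$$

*Proof.* Put $\xi_0=\xi/(2A)$ and $\xi_{i+1}=E(\xi_i\mid\xi_i+Z_i)$, with independent white sequences $Z_i$. Each $\xi_i$ lies in $\mathcal F$ and is $\frac12$-sub-Gaussian. Lemma 1, (11) and the definition of $R$ give
$$E\|\xi_{i+1}\|^2\le\tfrac14E\|\xi_i\|^2,\qquad E\|T\xi_i\|^2\le E\|T\xi_{i+1}\|^2+R. \tag{12}$$

Apply one such step to $\pm f$ with a random sign, where $f\in\mathcal F$ and $\|f\|\le1/2$. The conditional mean is a scalar multiple of $f$, so (12) gives $\frac34\|Tf\|^2\le R$. By scaling,
$$\|Tf\|^2\le\tfrac43R\,(1+4\|f\|^2)\qquad\text{for all }f\in\mathcal F.$$
For $K=\lceil\log_4(1+4E\|\xi_0\|^2)\rceil$ we have $E\|\xi_K\|^2\le1/4$. Hence $E\|T\xi_0\|^2\le(K+3)R$. ∎

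**Proof of Theorem 1.** Choose $d$ so that the projection $\Pi$ onto the first $d$ coordinates satisfies $\|f-\Pi f\|\le1/2$ on $\mathcal F$. We use only $y=\Pi Y$.

Let $\mathcal P$ be the set of laws of $(f,y)$ on $\mathcal F\times\mathbb R^d$ under which $z=y-\Pi f$ is 1-sub-Gaussian. This set is convex, tight and weakly closed. For a continuous estimator $\hat T:\mathbb R^d\to T\mathcal F$, the mean squared error is affine and weakly continuous on $\mathcal P$. It is convex in $\hat T$. Such estimators approximate the conditional mean in $L^2$, by density of continuous functions and projection onto $T\mathcal F$. Fan's minimax theorem [8] therefore gives
$$\inf_{\hat T}\sup_{\mathcal P}E\|\hat T-Tf\|^2=\sup_{\mathcal P}\tfrac12E\|T(f-f')\|^2, \tag{13}$$
where $f'$ is a conditionally independent copy of $f$ given $y$.

Put $z'=y-\Pi f'$. Then
$$\xi:=f-f'=z'-z+(I-\Pi)(f-f'). \tag{14}$$
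The last term is symmetric and has norm at most one. So $\xi$ is 3-sub-Gaussian, and (13) is at most $\frac12\Omega(3)^2\le\frac92\Omega(1)^2$. Markov's inequality proves (4) and its sub-Gaussian version.

For (5), let $\xi\in2\mathcal F$ be 1-sub-Gaussian. Since $E\|\xi\|^2\le4D^2$, Lemmas 2 and 3 give the bound in terms of $D$.

Now suppose that $p<\infty$ and $E\|T\xi\|^2>0$. Put $W=T\xi+\tau G$, where $G$ is an independent standard normal vector in $\mathbb R^p$ and $p\tau^2=\frac12E\|T\xi\|^2$. Let $\bar\xi=E(\xi\mid W)$. By (11), $I(\xi;W)\le p$, so Lemma 1 gives $E\|\bar\xi\|^2\le2p$. Also $E\|T\xi-T\bar\xi\|^2\le p\tau^2$, so that $E\|T\xi\|^2\le2E\|T\bar\xi\|^2$. Lemmas 2 and 3, applied to $\bar\xi$, complete the proof. ∎

**Proof of Theorem 2.** Keep the projection $\Pi$, and write $\Sigma_j$ also for the restriction of $\Sigma_j$ to the first $d$ coordinates. The laws generated by priors for $(f,J)$ on $\mathcal F\times\{1,\dots,k\}$ form a convex, weakly compact set, so (13) holds for this set.

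Fix such a prior. Thus $y=\Pi f+z$, where $z$ has law $N(0,\Sigma_J)$ given $(f,J)$. Let $(f',J')$ be a conditionally independent copy of $(f,J)$ given $y$. Put $z'=y-\Pi f'$, $\xi=f-f'$ and $\mathbf J=(J,J')$. By (13), Lemma 2 and Markov's inequality, it suffices to show that
$$E\|T\xi\|^2\le CR\log(2+\log k). \tag{15}$$

*Step 1: the mean given $\mathbf J$.* By (14), $\xi$ is 3-sub-Gaussian. Let $\bar\xi=E(\xi\mid\mathbf J)$. Lemma 1 gives $E\|\bar\xi\|^2\le36\log k$. By Lemma 3, $E\|T\bar\xi\|^2$ obeys the bound in (15).

*Step 2: exchanging the two explanations.* Let $(\tilde f,\tilde z,\tilde f',\tilde z')$ be a conditionally independent copy of $(f,z,f',z')$ given $\mathbf J$. Conditionally independent copies are used in a similar spirit in entropic sumset theory [19]. Given all these variables, let $\zeta$ have law $N(0,2I-\Sigma_J-\Sigma_{J'})$. Put
$$u=f+\tilde f',\qquad u'=f'+\tilde f,\qquad e=z+\tilde z'+\zeta,\qquad e'=z'+\tilde z+\zeta.$$
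Then $\Pi u+e=\Pi u'+e'$. Moreover $u-u'$ is the difference of two conditionally independent copies of $\xi$. It lies in $4\mathcal F$, it is 6-sub-Gaussian, and
$$E\|T\xi\|^2=E\|T\bar\xi\|^2+\tfrac12E\|T(u-u')\|^2. \tag{16}$$

*Step 3: replacing $e$ and $e'$ by Gaussian noise.* We have
$$E\,\mathrm{KL}\big(P_{z\mid f,\mathbf J}\,\|\,N(0,\Sigma_J)\big)=I(z;J'\mid f,J)\le\log k.$$
The same bound holds for $\tilde z'$ given $(\tilde f',\mathbf J)$, with reference law $N(0,\Sigma_{J'})$. Given $(f,\tilde f',\mathbf J)$, the vectors $z$, $\tilde z'$ and $\zeta$ are independent. Data processing and convexity of relative entropy therefore yield
$$E\,\mathrm{KL}\big(P_{e\mid u}\,\|\,N(0,2I)\big)\le2\log k.$$

Talagrand's inequality [18] states that any law $Q$ on $\mathbb R^d$ can be coupled with $N(0,\tau^2I)$ at mean squared distance at most $2\tau^2\,\mathrm{KL}(Q\,\|\,N(0,\tau^2I))$. Apply it conditionally on $u$, choosing the optimal couplings measurably [20, Corollary 5.22]. On an extension of the probability space we obtain $e_0\sim N(0,2I)$, independent of $u$, with $E\|e-e_0\|^2\le8\log k$. In the same way we obtain $e_0'\sim N(0,2I)$, independent of $u'$, with $E\|e'-e_0'\|^2\le8\log k$.

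Extend $e_0$ and $e_0'$ beyond coordinate $d$ by one common, independent sequence of independent $N(0,2)$ variables. Then
$$\Delta:=(u+e_0)-(u'+e_0')\qquad\text{satisfies}\qquad E\|\Delta\|^2\le32\log k+4.$$

*Step 4: splitting the noise.* Let $G_0,G_1,G_2$ be white sequences, independent of each other and of everything above. Define
$$X=u+e_0+\sqrt2G_0,\qquad U=X+G_1,\qquad U'=u'+e_0'+\sqrt2G_0+G_2,$$
$$H=e_0-\sqrt2G_0,\qquad H'=e_0'-\sqrt2G_0.$$
The sequence $U/\sqrt5$ is a white noise observation of $u/\sqrt5\in\mathcal F$, and likewise for $U'$ and $u'$. Hence $\chi=E(u-u'\mid U,U')$ satisfies
$$E\|T(u-u')-T\chi\|^2\le20R. \tag{17}$$

The sequence $H$ is 2-sub-Gaussian and independent of $(X,G_1)$. Since $U'=X-\Delta+G_2$, the chain rule and (11) give
$$I(H;U,U')\le I(H;G_2-\Delta\mid X,G_1)\le I(\Delta;G_2-\Delta)\le\tfrac12E\|\Delta\|^2.$$
By Lemma 1, $E\|E(H\mid U,U')\|^2\le4E\|\Delta\|^2$. The same holds for $H'$ by symmetry. Since $u-u'=\Delta-H+H'$, it follows that
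$$E\|\chi\|^2\le25E\|\Delta\|^2\le C(1+\log k).$$
Lemma 3 now gives $E\|T\chi\|^2\le CR\log(2+\log k)$. Together with (16), (17) and Step 1, this proves (15). ∎

The proof of Proposition 1 needs a deterministic lemma. Put nonnegative weights of total mass at most one on the leaves of the tree, and let $w(v)$ be the weight below $v$. Let $v^0=v$, and let $v^{i+1}$ be a child of $v^i$ of largest weight, with ties broken in a fixed way. Set $w(v^i)=0$ once this path has run past the leaves.

**Lemma 4.** *For $A\ge1$ put $y(v)=\inf_{j\ge1}\{A2^{-j}+w(v)-w(v^j)\}$. Then*
$$\sum_vy(v)^{3/2}\le C(1+\log A)^3.$$

*Proof.* Let $\ell(v)=w(v)-w(v^1)$. Every child $v'$ of $v$ other than $v^1$ has $w(v')\le w(v)/2$. At an internal node, summing over its children, we get
$$w(v)^{5/4}-\sum_{v'}w(v')^{5/4}=\sum_{v'}w(v')\big(w(v)^{1/4}-w(v')^{1/4}\big)\ge(1-2^{-1/4})\,\ell(v)^{5/4}.$$
At a leaf, $w(v)^{5/4}=\ell(v)^{5/4}$. The sum of these relations over the tree telescopes and gives $\sum_v\ell(v)^{5/4}\le7$.

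Put $G(v)=\sum_{i\ge0}(i+1)^{-2}\ell(v^i)\le1$, where terms past the leaves are zero. For each $i$, the map $v\mapsto v^i$ is injective where it is defined. Minkowski's inequality therefore gives $\sum_vG(v)^{5/4}\le C$. Moreover
$$w(v)-w(v^j)=\sum_{i<j}\ell(v^i)\le j^2G(v).$$
If $G(v)=0$, then $y(v)=0$. Otherwise take $j=\lceil\log_2(2A/G(v))\rceil$ to obtain
$$y(v)\le(1+j^2)G(v)\le C(1+\log A)^2G(v)^{5/6}.$$
Raise this to the power $3/2$ and sum over $v$. ∎

**Proof of Proposition 1.** If $\sigma>2^m$, the squared error is at most $m\le\log_2\sigma$. Assume from now on that $\sigma\le2^m$.

Write $f=\sum_ac_af_a$, where the $f_a$ are atoms and $\sum_a|c_a|\le1$. Let $\mu(v)$ and $w(v)$ be the sums of $c_a$ and of $|c_a|$, respectively, over the atoms that pass through $v$. Thus $\mu(v)=(Sf)(v)$ at every node other than the root. For $v$ of depth $h\ge1$, put
$$x(v,j)=N_{h,j}^{-1/2}\|f_{B(v,j)}\|.$$
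By (9), $x(v,j)\le2\sqrt\eta\,w(v)$.

*The tests.* Let $\lambda=s/\sigma\ge1$ and $t_h=32\lambda^2b_h^2$. Let $\mathcal E$ be the event that, for every node $v$ of depth $h\ge1$ and each of its blocks $B=B(v,j)$, of size $N=N_{h,j}$,
$$|Z(v)|\le\sqrt{2t_h},\qquad|\langle f_B,Z_B\rangle|\le\|f_B\|\sqrt{2t_h},\qquad\big|\|Z_B\|^2-N\big|\le2\sqrt{Nt_h}+2t_h.$$
Each inequality fails with probability at most $2e^{-t_h}$. For the third this is [14, Lemma 1]. There are at most $e^{13b_h^2}$ nodes of depth $h$, so $P(\mathcal E^c)\le4m^2e^{-19\lambda^2M^m}$. The squared error never exceeds $4m$. Hence $\mathcal E^c$ contributes at most $\lambda^{-2}=\min\{\sigma,1\}$ to the risk.

Put $\vartheta=\sqrt\eta\,2^{-j}$. The choice of $M$ gives $t_h/N\le\lambda^2\vartheta^4$. Let $Q$ be the left side of (10), and write $x=x(v,j)$. On $\mathcal E$,
$$|Q-x^2|\le\tfrac12x^2+2\sigma^2\sqrt{t_h/N}+6\sigma^2t_h/N\le\tfrac12x^2+8s^2\vartheta^2,$$
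and also $|Y(v)/b_h-\mu(v)|\le8s$. Two conclusions follow on $\mathcal E$.

(a) If $v$ is selected, then $|\mu(v)|>8s$ or $x(v,j)>2s\sqrt\eta\,2^{-j}$ for some $j$. In either case $w(v)>s2^{-m}$.

(b) If $v$ is not selected, then $|\mu(v)|\le24s$, and $x(v,j)\le7s\sqrt\eta\,2^{-j}$ for every $j\le m-h$.

The final projection does not increase the error, so we may bound the error before projection.

*Selected nodes.* By (a), these belong to a deterministic set with at most $2^m/s$ nodes at each depth. Their contribution to the risk on $\mathcal E$ is at most
$$m\,\frac{2^m}{s}\,\frac{\sigma^2}{M^m}\le\sigma2^{-m}\le\min\{\sigma,1\}.$$

*Nodes not selected.* Fix such a node $v$ of depth $h$, and let $j\le m-h$. The node $v^j$ has depth $h+j$, so it specifies the sign vector $\varepsilon_{h,j}$. For an atom through $v^j$, the number $N_{h,j}^{-1}\langle g_{h,j},\varepsilon_{h,j}\rangle$ differs from $\gamma$ by at most $2^{-m}$. For any other atom through $v$, it differs from $\gamma$ by at most $3$. Both facts follow from (9). Consequently
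$$\left|\frac{\langle f_{B(v,j)},\varepsilon_{h,j}\rangle}{\sqrt\eta\,N_{h,j}}-\gamma\mu(v)\right|\le2^{-m}+3\big(w(v)-w(v^j)\big).$$
By the Cauchy–Schwarz inequality and (b), the fraction on the left is at most $7s2^{-j}$ in absolute value. With $A=\max\{\sigma,1\}\ge s$, we obtain
$$|\mu(v)|\le11\big(A2^{-j}+w(v)-w(v^j)\big).$$
This also holds for $j>m-h$, since then $w(v^j)=0$. Thus $|\mu(v)|\le11y(v)$. We also have $|\mu(v)|\le\min\{24s,1\}$. Lemma 4 now gives
$$\sum_{v\text{ not selected}}\mu(v)^2\le C\min\{s,1\}^{1/2}(1+\log A)^3=C\psi(\sigma).$$
Adding the three contributions proves the proposition. ∎

**Proof of Proposition 2.** Let all entries of the vectors $g_{h,j}$ be independent standard normal variables, and let $\varepsilon$ be their array of signs. Form $f$ by the formula for an atom, and use the covariance $\Sigma_\varepsilon$. Since $N_{h,j}\ge16M^m$, Gaussian concentration shows that (9) fails with probability at most $3m^2e^{-128^m}<1/2$. It is therefore enough to show that, in this random experiment, every rule finds $v_1=v_1(\varepsilon)$ with probability less than $1/4$.

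Let $X_h$ consist of the observations in all blocks of level $h$, and let $W_h$ consist of those at the nodes of depth $h$. Let $\mathcal G_h$ be generated by the vectors $g$ of level at most $h$ and by $(X_1,W_1),\dots,(X_h,W_h)$.

Condition on $\mathcal G_{h-1}$, which determines the active blocks of level $h$. Their coordinates have the form $\sqrt\eta\,g+\sqrt{1-\eta}\,Z$ with $g,Z$ independent standard normal. Hence $X_h$ is exactly white.

Let $\pi(v\mid X_h)$ be the conditional law of $v_h(\varepsilon)$ given $X_h$ and $\mathcal G_{h-1}$. Two independent posterior draws of a coordinate $g$ are jointly normal with correlation $\eta$. Their signs agree with probability
$$\tfrac12+\pi^{-1}\arcsin\eta\le e^{-1/2}.$$
The $L_h$ coordinates are independent, so (8) gives
$$E\sum_v\pi(v\mid X_h)^2\le e^{-L_h/2}\le e^{-8b_h^2}. \tag{18}$$

The conditional likelihood ratio of $(X_h,W_h)$ with respect to white noise is
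$$\sum_v\pi(v\mid X_h)\exp\big(b_hW_h(v)-b_h^2/2\big).$$
By (18), its variance under white noise is at most $(e^{b_h^2}-1)e^{-8b_h^2}$. The conditional law of $(X_h,W_h)$ is therefore within $e^{-3b_h^2}$ of white noise in total variation.

Replace $(X_h,W_h)$ by independent white noise successively for $h=m,m-1,\dots,2$. At step $h$, the node $v_1$ and all data of lower level are $\mathcal G_{h-1}$-measurable. So the joint law of $v_1$ and the data changes by at most $e^{-3b_h^2}$. Call the final joint law $P_1$.

Let $P_0$ be obtained from $P_1$ by also replacing $W_1$ with independent white noise. By (18),
$$P_0(\hat v=v_1)\le E\max_v\pi(v\mid X_1)\le e^{-4b_1^2}.$$
The density $dP_1/dP_0$ has second moment $e^{b_1^2}$ under $P_0$. The Cauchy–Schwarz inequality gives $P_1(\hat v=v_1)\le e^{-3b_1^2/2}$. In the original experiment the probability of success is thus at most $me^{-M^m}<1/4$. ∎

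**Proof of Theorem 3.** By rescaling we may take $n=1$. Put
$$m=\left\lfloor\frac{\log q}{15\log(1/\eta)}\right\rfloor\ge4,\qquad p=M^{3m}.$$
Since $M\le\eta^{-5}$, we have $p\le q$. Take $\mathcal F=\mathcal F_m$, and let $\mathcal C$ be the set of all $\Sigma_\varepsilon$. Then $D^2\le M^{2m}\le q$ and $\log k\le13M^{2m-1}\le q$.

The number $V$ of nodes other than the root satisfies $\log V\le14M^{2m-1}$, so $p\ge4m^4\log V$. Choosing random signs and applying Hoeffding's inequality shows that there are unit vectors $\phi_v\in\mathbb R^p$ with $|\langle\phi_v,\phi_{v'}\rangle|\le m^{-2}$ for $v\ne v'$. Let $\Phi x=\sum_vx(v)\phi_v$ and $T=\Phi S$. Every $x\in S\mathcal F-S\mathcal F$ has $\|x\|_1\le2m$, and therefore
$$\big|\|\Phi x\|^2-\|x\|^2\big|\le4. \tag{19}$$

By Proposition 1 and (19), $\Phi\hat S$ has bounded mean squared error under white noise. Hence $r_1(\alpha)\le C\alpha^{-1/2}$.

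If two atoms have different nodes of depth one, (19) shows that their values of $T$ are at least $\sqrt{2m-4}\ge\sqrt m$ apart. An estimator satisfying (2) with $\rho<\sqrt m/2$ would therefore identify $v_1(\varepsilon)$ with probability greater than $1/2$, for every atom and every covariance in $\mathcal C$. This contradicts Proposition 2. Thus $r_1(\mathcal C,\alpha)\ge\sqrt m/2$. ∎

**Proof of Theorem 4.** Let $d_m$ be the number of coordinates of $\mathcal F_m$. Extend $S$ to a diagonal map $S_m$ by giving every block coordinate the weight $d_m^{-1/2}M^{-m}$. The added part of the target has norm at most one on $\mathcal F_m$. At noise level $\sigma$, its unbiased linear estimator has mean squared error at most $\sigma^2$. Using that estimator for $\sigma\le1$ and zero otherwise, we see that Proposition 1 remains true for $S_m$.

Put $\tau_m=M^{-2m}$. On disjoint sets of coordinates define
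$$\mathcal F=\prod_{m\ge1}\tau_m\mathcal F_m,\qquad T=\bigoplus_{m\ge1}\tau_m^{2\beta-1}S_m.$$
The $m$th factor has radius at most $M^{-m}$, and its image has radius at most $\tau_m^{2\beta}\sqrt{m+1}$. Hence $\mathcal F$ is compact and $T$ is continuous on it.

Let $\sigma=n^{-1/2}$ and $u_m=\sigma/\tau_m$. Estimating each component separately under white noise gives mean squared error at most
$$C\sum_m\tau_m^{4\beta}\psi(u_m)=Cn^{-2\beta}\sum_mu_m^{-4\beta}\psi(u_m).$$
The numbers $u_m$ form a geometric progression with ratio $M^2$, and $0<4\beta<1/4$. The last sum is therefore bounded uniformly in $n$. This proves that $r_n(\alpha)\lesssim n^{-\beta}$.

For the lower bound, let $m\ge1$ be the smallest integer with $\tau_m\le\sigma$. Then $\tau_m\ge\sigma M^{-2}$ and $m\ge\log n/(4\log M)$. Set all other components of the signal to zero and give them white noise of level $\sigma$. In component $m$, multiply the experiment of Proposition 2 by $\tau_m$ and add independent white noise of variance $\sigma^2-\tau_m^2$. Every resulting variance lies in $[(1-\eta)\sigma^2,\sigma^2]$.

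Scaled atoms with different nodes of depth one have targets at least $\tau_m^{2\beta}\sqrt{2m}$ apart. Proposition 2 applies to randomized rules, so it gives
$$r_n(\mathcal D_\eta,\alpha)\ge\tau_m^{2\beta}\sqrt{m/2}\gtrsim n^{-\beta}\sqrt{\log n}.$$
Finally, Theorem 1 gives $r_n(\mathcal D_\eta,\alpha)\lesssim\sqrt{\log n}\ r_n(\alpha)$. The three inequalities together establish both rates. ∎
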